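# Worst-Case Block Length for the Stochastic Arimoto Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tridenski and Zamir showed that the type of the codeword with the best conditional Gallager exponent in a random list tends, as the block length $n$ grows, to one step of the Arimoto algorithm. We ask how large $n$ must be for repeated selection, started from the uniform input, to come within $\epsilon$ of $\max_Q E_0(\rho,Q)$, where $0<\rho\le1$. For $\epsilon\le\rho/200$ and $q\ge\epsilon^{-48/\rho}$ input letters, the answer on the worst channel is $n=q^{\Theta(\rho/\epsilon)}$. The lower bound holds for every rule that selects one codeword monotonically in its conditional Gallager exponent and adopts its type, even if the rule knows the channel and runs forever. The original rule attains the upper bound. For any fixed $q\ge4$ and fixed $\rho$, the worst-case gap of the original rule is of order $(\log n)^{-1-\rho}$. Mixing a small uniform component into each selected type makes a polynomial block length sufficient.

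## I. Introduction

A transmitter that adapts its input distribution to the channel must do so with codewords of finite length. It is therefore important to know how long the codewords must be before an adaptation mechanism can come close to the optimum.

*Natural type selection* was found by Zamir and Rose [1] in lossy source coding, and was carried over to channel coding by Tridenski and Zamir [2]. They rank the words of a random list by their conditional Gallager exponents, and prove that the type of the winner tends to the next iterate of the Arimoto algorithm [3]. Drawing a new list from this type and repeating therefore maximizes the Gallager function, provided that the block length $n$ goes to infinity first. Their later channel-independent scheme [4] is also analyzed in the limit of large $n$. In source coding, the difficulty of finite $n$ has been met by changing the mechanism, through smoothing [5] or by pooling many selected words [6]. We know of no earlier bound on the block length that the iteration of [2] needs.

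On a channel with $q$ inputs, the Arimoto algorithm reaches accuracy $\epsilon$ in $O(\epsilon^{-1}\log q)$ steps, and each selection imitates a step with an error of order $\sqrt{q/n}$. One might expect a polynomial $n$ to suffice. In this paper we show that, from the uniform start and in the worst case, $n$ must be exponential in $1/\epsilon$ once the alphabet is polynomially large in $1/\epsilon$ (for fixed $\rho$). This holds for every way of selecting one word that favors higher conditional exponents. Within this class, the rule of [2] is optimal up to an absolute constant factor in $\log n$. For that rule we also find the order of the worst-case gap on each fixed alphabet of at least four letters.

The obstacle is that a letter missing from one selected word never returns. Such losses are familiar in evolutionary computation [7], [8], where Shapiro [7] found an exponential cost for a needle-in-a-haystack objective. Here the optimization problem is convex, and selection itself causes the loss. A letter needed by the optimum is the least reliable one for as long as certain slightly inferior letters are common. Selection strong enough to remove those letters removes the needed letter first.

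Section II sets up the model and states the results, which are proved in Section III. Section IV discusses a remedy and the scope of the bounds.

## II. Background and Statement of Results

### A. Gallager Function and Arimoto's Iteration

Let $P(y|x)$ be a discrete memoryless channel with an input alphabet $\mathcal X$ of size $q\ge2$ and a finite output alphabet. Fix $0<\rho\le1$. Logarithms are natural. For an input distribution $Q$, put
$$a_x(y)=P(y|x)^{\frac1{1+\rho}},\qquad u_Q(y)=\sum_xQ(x)a_x(y),$$
$$G_Q(x)=\sum_ya_x(y)u_Q(y)^\rho,\qquad F(Q)=\sum_yu_Q(y)^{1+\rho}=\sum_xQ(x)G_Q(x).$$
The Gallager function [9] is $E_0(\rho,Q)=-\log F(Q)$. Let $Q^*$ be a maximizer, and write
$$\Delta(Q)=E_0(\rho,Q^*)-E_0(\rho,Q),\qquad I_\rho(Q)=E_0(\rho,Q)/\rho .$$
The $a_x$ are nonnegative unit vectors in $\ell_{1+\rho}$, so $Q(x)^\rho\le G_Q(x)\le1$. With Jensen's inequality this gives
$$0\le I_\rho(Q)\le H(Q)\le\log q, \tag{1}$$
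where $H$ is the entropy.

One step of the Arimoto algorithm maps $Q$ to the distribution
$$Q'(x)=\frac{Q(x)\,G_Q(x)^{-1/\rho}}{Z(Q)}$$
on the same support, where $Z(Q)$ normalizes. Its known $O(1/k)$ convergence rate [3], [10] follows from inequalities of the following kind. We need a version that allows an inexact step, and prove it in the Appendix. Let $\chi^2(U\|V)=\sum_x(U(x)-V(x))^2/V(x)$, summed over the support of $V$.

**Lemma 1 (Inexact Arimoto step).** *For distributions $U$ and $R$ supported within the support of $Q$,*
$$I_\rho(Q)\le\log Z(Q)\le I_\rho(U)+\chi^2(U\|Q'), \tag{2}$$
$$\sum_xR(x)\log\frac{Q(x)}{Q'(x)}\le\log Z(Q)-I_\rho(Q)-\frac{I_\rho(R)-I_\rho(Q)}{1+\rho}. \tag{3}$$

### B. The Favorite Word at Finite Length

Define the *score* of a letter and of a word $\mathbf x$ of length $n$ by
$$s(x)=-\log G_Q(x),\qquad S_Q(\mathbf x)=\sum_{t=1}^ns(x_t).$$
In a random code with $M$ words, the conditional Gallager bound on the error probability of $\mathbf x$ is $M^\rho e^{-S_Q(\mathbf x)}$ [2]. Thus, within a code, the score orders the words by their conditional Gallager exponents.

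Draw $\mathbf X_1,\mathbf X_2,\dots$ independently from $Q^n$. The rule of [2], which we call the *favorite-word rule*, selects the index $N$ that maximizes
$$S_Q(\mathbf X_m)-\rho\log m .$$
We break ties in favor of the smallest index. The main theorem of [2] says that the type of $\mathbf X_N$ tends to $Q'$ in probability. The following finite-length form is proved in the Appendix.

**Lemma 2 (Law of the favorite word).** *Let $b=\big(\sum_x\sqrt{Q(x)Q'(x)}\big)^n\le1$. For every $n$ and $\mathbf x$,*
$$\Pr\{\mathbf X_N=\mathbf x\}\le(1+5b)\prod_{t=1}^nQ'(x_t).$$

The lemma is modeled on the Poisson functional representation [11]. If the indices $m$ were replaced by Poisson arrival times, the selected word would be exactly i.i.d. with distribution $Q'$.

### C. Monotone Selection Rules

Fix $n$, and let $Q_0$ be uniform. In generation $k$ one word is selected, and $Q_{k+1}$ is its type. We call a rule *monotone* if, given the past, the selected word has a law of the form
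$$Q_k^n(\mathbf x)\,\phi_k\big(S_{Q_k}(\mathbf x)\big),\qquad\phi_k\ge0\text{ nondecreasing}. \tag{4}$$
The function $\phi_k$ may depend in any way on the channel, on $n$ and $k$, and on the past.

Consider any procedure that sees the scores of an i.i.d. list and selects one word, in such a way that raising a word's score cannot lower its chance of selection. It satisfies (4), with
$$\phi_k(S)=\sum_m\Pr\{m\text{ is selected}\mid\text{word }m\text{ has score }S\}.$$
Examples are the favorite-word rule, its variants with other penalties on the index, the best of $M$ words, and a random word from the better part of an expurgated code. The list size and the selection pressure may be tuned from one generation to the next.

### D. Statement of Main Results

**Theorem 1 (Converse for all monotone rules).** *Let $0<\epsilon\le\rho/200$ and $q\ge\epsilon^{-48/\rho}$. There is a channel with $q$ inputs such that, for every*
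$$n\le q^{\rho/(200\epsilon)}$$
*and every monotone rule started from the uniform input,*
$$\Pr\{\Delta(Q_k)>\epsilon\text{ for all }k\ge0\}\ge1-q^{-1/5}.$$

**Theorem 2 (Achievability).** *Let $n\ge(10q)^{10}$ and $\mu=2\log(6q)/\log n$. On every channel with $q$ inputs, the favorite-word rule started from the uniform input satisfies, with probability at least $1-n^{-1/10}$,*
$$\Delta(Q_k)\le\min\Big\{\tfrac54\rho\mu,\ 2q^\rho\mu^{1+\rho}\Big\}+\frac{4\rho\log(6q)}k\qquad\text{for all }1\le k\le n^{1/10}. \tag{5}$$

For $\epsilon\le\rho/200$, Theorem 2 shows that any $n\ge(10q)^{5\rho/\epsilon}$ gives a gap of at most $\epsilon$ after $\lceil8\rho\epsilon^{-1}\log(6q)\rceil$ generations. In the range of Theorem 1, the worst-case block length is therefore $q^{\Theta(\rho/\epsilon)}$, with absolute constants.

For the favorite-word rule, the obstacle is already present on four letters.

**Theorem 3 (Fixed alphabet).** *Fix $q\ge4$ and $0<\rho\le1$. There are $c>0$ and channels $P_n$ with $q$ inputs and three outputs such that the favorite-word rule on $P_n$, with block length $n$ and the uniform start, satisfies*
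$$\Pr\big\{\Delta(Q_k)\ge c(\log n)^{-1-\rho}\text{ for all }k\ge0\big\}\underset{n\to\infty}{\longrightarrow}1 .$$

Taking $k=\lfloor n^{1/10}\rfloor$ in (5) shows that the order $(\log n)^{-1-\rho}$ is exact.

## III. Proof of Main Results

### A. Proof of Theorem 1

The key idea is an exchange rate between letters. Suppose that a letter $\star$ scores far below all the others, which score nearly alike. Then multiplying the frequency of another letter by a factor $L$ costs $\star$ a factor of about $L^J$, for a large $J$. Products of powers of frequencies are standard Lyapunov functions in replicator dynamics [12], and the entropy-type function below is standard for Wright–Fisher absorption times [13]. The next lemma makes both work for an arbitrary $\phi$ at finite $n$.

**Lemma 3 (Exchange rate).** *Let $J\ge1$ be an integer, and let $p=Q(\star)$ satisfy $0<p\le1/(2J+2)$. Suppose that all other letters in the support of $Q$ have scores in $[s_-,s_+]$, and that*
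$$s(\star)\le s_--J(s_+-s_-). \tag{6}$$
*Let $U$ be the type of a word with law $Q^n(\mathbf x)\phi(S_Q(\mathbf x))$, where $\phi$ is nondecreasing. Then $d=p-\mathbb E\,U(\star)$ is nonnegative, and with $\psi(t)=t\log(e/t)$,*
$$\mathbb E\,\psi(U(\star))\le\psi(p)-\frac{\mathbf 1\{np\ge1\}}{4n}. \tag{7}$$
*Moreover, for every $x\ne\star$ and $\delta>0$,*
$$\mathbb E\big[U(\star)(U(x)+\delta)^J\big]\le p\,(Q(x)+\delta)^J\exp\Big\{(2J+2)d+\frac{J^2}{n\delta}\Big\}. \tag{8}$$

*Proof:* We use Harris's inequality: two coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance [14]. Order the letters by score, with $\star$ first, and let $\mathbb E_0$ denote expectation under $Q^n$. Then $\phi(S_Q)$ is nondecreasing in each letter and has $\mathbb E_0$-mean one. Hence
$$\mathbb Ef\le\mathbb E_0f \tag{9}$$
for every nondecreasing function $f$ of the indicators $\mathbf 1\{x_t=\star\}$. In particular $d\ge0$.

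Since $\psi$ increases on $[0,1]$, (9) gives
$$\mathbb E\,\psi(U(\star))\le\psi(p)-p\,\mathbb E[Y\log Y],$$
where $npY$ is binomial with parameters $n,p$. The last expectation is nonnegative. Taylor's theorem gives
$$y\log y\ge(y-1)+\tfrac12(y-1)^2-\tfrac16(y-1)^3\qquad(y\ge0).$$
The second and third central moments of $Y$ are $(1-p)/(np)$ and $(1-p)(1-2p)/(np)^2$. If $np\ge1$, it follows that $p\,\mathbb E[Y\log Y]\ge(1-p)/(3n)\ge1/(4n)$. This proves (7).

If $Q(x)=0$, then (8) follows from $d\ge0$. Otherwise fix $0\le j\le\min\{J,n-1\}$. The selected word begins with $\star$ followed by $j$ copies of $x$ with probability $pQ(x)^j\Gamma_j$, where
$$\Gamma_j=\mathbb E_0\,\phi\Big(s(\star)+js(x)+\sum_{t>j+1}s(x_t)\Big).$$
Let $B$ count the occurrences of $\star$ in the first $j+1$ positions. By (6), any $j+1$ letters other than $\star$ have total score at least $s(\star)+js(x)$. Therefore
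$$\Pr\{B=0\}\ge(1-p)^{j+1}\Gamma_j .$$
On the other hand, $\mathbf 1\{B=0\}=1-B+(B-1)^+$, and exchangeability gives $\mathbb EB=\mathbb E_0B-(j+1)d$. Applying (9) to $(B-1)^+$, we get
$$\Pr\{B=0\}\le(1-p)^{j+1}+(j+1)d .$$
Since $(1-p)^{j+1}\ge1/2$, the two bounds give $\Gamma_j\le\Gamma:=1+(2J+2)d$.

Write $n_x=nU(x)$ and $(m)_j=m(m-1)\cdots(m-j+1)$. Counting ordered tuples of distinct positions yields
$$\mathbb E[n_\star(n_x)_j]\le\Gamma\,np\,(nQ(x))^j,\qquad0\le j\le J,$$
where the left side vanishes if $j\ge n$.

In the expansion of $m^i$ in falling factorials, the coefficient of $(m)_j$ counts the partitions of $i$ elements into $j$ blocks. For $i\le J$ it is at most $\binom ijJ^{i-j}$: choose the least element of each block, then assign the rest. Hence
$$\mathbb E[n_\star n_x^i]\le\Gamma\,np\,(nQ(x)+J)^i .$$
By the binomial theorem, the left side of (8) is at most $\Gamma p\,(Q(x)+\delta+J/n)^J$, which implies (8). $\Box$

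We now construct a channel that needs $\star$ and satisfies (6). Set
$$J=\Big\lceil\frac{\rho}{50\epsilon}\Big\rceil,\quad K=12J+6,\quad\kappa=\frac{2^{1-\rho}}K,\quad\theta=q^{-1/8},\quad\zeta=(Kq^{-1/16})^\rho .$$
The hypotheses of Theorem 1 give
$$J\ge4,\qquad54\le K\le\frac{0.33\rho}\epsilon,\qquad n\le q^{J/4},\qquad\theta\le\zeta\le\epsilon^2\le\frac\rho{100K}. \tag{10}$$

The input alphabet consists of $\star$, a set $\mathcal A$ of $\lceil q^{1/16}\rceil$ letters, and a set $\mathcal B$ of all the remaining letters. The output alphabet is $\mathcal X$ together with an erasure symbol $\mathsf e$. The transition probabilities are:

| Input $x$ | $P(\star\mid x)$ | $P(\mathsf e\mid x)$ | Remaining probability |
|---|---|---|---|
| $\star$ | $1$ | $0$ | none |
| $x\in\mathcal A$ | $0$ | $K^{-\rho}$ | on the output $x$ |
| $x\in\mathcal B$ | $(2/K)^{1+\rho}$ | $K^{-\rho}(1-\kappa)^{1+\rho}$ | on the output $x$ |

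This is an erasure channel with one noiseless letter, whose output is occasionally imitated by the letters of $\mathcal B$. Put
$$g_{\mathcal A}=(1-\kappa)^\rho,\qquad g_{\mathcal B}=(1-\kappa)^{1+\rho}+2^{1+\rho}/K .$$
Since $\kappa\le2/K$ and $2^\rho-2^{-\rho}\le3\rho/2$,
$$e^{-3\rho/K}\le g_{\mathcal A}\le g_{\mathcal B}\le1+3\rho/K . \tag{11}$$
The two specified entries in the last row sum to $K^{-\rho}g_{\mathcal B}\le(e^{3/K}/K)^\rho<1$, so the channel is well defined.

**Lemma 4 (The needed letter scores worst).** *If $Q(\star)\le\theta$, then $\Delta(Q)>\epsilon$. If $\max_xQ(x)\le\theta$, then*
$$K^\rho G_Q(\star)\ge e^{2\rho/3},\qquad e^{-4\rho/K}\le K^\rho G_Q(x)\le e^{4\rho/K}\quad(x\ne\star), \tag{12}$$
*and (6) holds with $s_\pm=\rho\log K\pm4\rho/K$.*

*Proof:* Write $p=Q(\star)$, $z=Q(\mathcal B)$, $v=1-p-\kappa z$ and $w=Kp+2z$. Then
$$K^\rho F(Q)=v^{1+\rho}+\frac{w^{1+\rho}}K+K^\rho\sum_{x\ne\star}P(x|x)Q(x)^{1+\rho}.$$
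Let $R$ give mass $1/(K+1)$ to $\star$ and spread the rest uniformly over $\mathcal A$. For this input $v=w=K/(K+1)$, so by (10)
$$K^\rho F(R)\le(1+1/K)^{-\rho}+\zeta\le e^{-0.9\rho/K}.$$
For any $Q$, Bernoulli's inequality and $\kappa z\le2^{-\rho}w/K$ give
$$K^\rho F(Q)\ge1-2p+\frac{w^{1+\rho}-(1+\rho)2^{-\rho}w}K\ge1-2p-\frac\rho{2K},$$
the minimum over $w$ being at $w=1/2$. If $p\le\theta$, this is at least $e^{-0.55\rho/K}$. Thus $\Delta(Q)\ge0.35\rho/K>\epsilon$.

For the scores we have $K^\rho G_Q(\star)=w^\rho$ and
$$K^\rho G_Q(x)=P(x|x)(KQ(x))^\rho+\begin{cases}v^\rho,&x\in\mathcal A,\\(1-\kappa)v^\rho+2w^\rho/K,&x\in\mathcal B.\end{cases}$$
If $\max_xQ(x)\le\theta$, then $1-z\le3q^{-1/16}$. Each of $|v-(1-\kappa)|$, $|w-2|$ and $KQ(x)$ is then at most $Kq^{-1/16}$.

Since $|t^\rho-t'^\rho|\le|t-t'|^\rho$, the value $K^\rho G_Q(x)$ is within $3\zeta$ of $g_{\mathcal A}$ or $g_{\mathcal B}$ for $x\ne\star$, and $K^\rho G_Q(\star)\ge2^\rho-\zeta$. Now (10) and (11) imply (12). Finally, (6) follows from $(8J+4)/K=2/3$. $\Box$

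Let $\tau$ be the first $k$ at which $Q_k(\star)=0$ or $\max_xQ_k(x)>\theta$. Note that $\tau\ge1$. Lemma 3 applies in every generation $k<\tau$, and we denote its quantity $d$ by $d_k$.

If $Q_\tau(\star)=0$, then $Q_k(\star)\le\theta$ for all $k$, and the gap always exceeds $\epsilon$. It remains to bound $\Pr\{Q_\tau(\star)>0\}$.

If $n<q^{3/4}$, then already $\Pr\{Q_1(\star)>0\}\le n\,\mathbb EQ_1(\star)\le q^{-1/4}$. So assume $n\ge q^{3/4}$, and set $\delta=q^{-1/2}$.

The process $Q_k(\star)$, stopped at $\tau$, is a nonnegative supermartingale. Also, $nQ_k(\star)\ge1$ for $1\le k<\tau$, so (7) gives a decrease in each of these generations. Consequently
$$\mathbb E\tau\le1+\frac{4n\log(eq)}q,\qquad\mathbb E\sum_{k<\tau}d_k\le\frac1q,\qquad\Pr\{Q_\tau(\star)>\theta\}\le q^{-7/8}.$$
Define
$$A_k=\sum_{j<k}\Big[(2J+2)d_j+\frac{J^2}{n\delta}\Big],\qquad V_k^x=Q_k(\star)\,(Q_k(x)+\delta)^Je^{-A_k}.$$
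By (8), each $V^x$ with $x\ne\star$, stopped at $\tau$, is a nonnegative supermartingale, and $V_0^x\le(2\delta)^J/q$.

If $Q_\tau(\star)>0$, then $Q_\tau(\star)\ge1/n$ and some letter has mass above $\theta$. Hence $Q_\tau(\star)>\theta$, or $A_\tau>1$, or $V_\tau^x\ge\theta^J/(en)$ for some $x\ne\star$. Markov's inequality and a union bound give
$$\Pr\{Q_\tau(\star)>0\}\le q^{-7/8}+\frac{2J+2}q+\frac{J^2}{q^{1/4}}+\frac{4J^2\log(eq)}{q^{1/2}}+en\Big(\frac{2\delta}\theta\Big)^J .$$
By (10), the last term is at most $e(2q^{-1/8})^J\le16e\,q^{-1/2}$. Since $J\le q^{1/48}/36$ and $q\ge200^{48}$, the sum is at most $q^{-1/5}$. This proves Theorem 1. $\Box$

### B. Proof of Theorem 2

We allow letters to be lost, and show that their total mass under $Q^*$ stays below $\mu$ until the iteration is nearly optimal. The next lemma bounds the cost of such a loss. Put $\ell(t)=\min\{\frac54\rho t,\,2q^\rho t^{1+\rho}\}$.

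**Lemma 5 (Deleting letters).** *If $R$ is $Q^*$ conditioned on a set of mass $1-t$, where $t\le1/5$, then $\Delta(R)\le\ell(t)$.*

*Proof:* Write $u_*=u_{Q^*}$. The optimality conditions give $G_{Q^*}(x)=F(Q^*)$ on the support of $Q^*$ [9, Thm. 5.6.5]. Thus $\sum_yu_Ru_*^\rho=F(Q^*)$. Since $u_R\le u_*/(1-t)$, we obtain $F(R)\le(1-t)^{-\rho}F(Q^*)$, which gives the first bound.

For the second, write $Q^*=(1-t)R+t\widetilde R$. The same identity and $|a^\rho-b^\rho|\le|a-b|^\rho$ give
$$\begin{aligned}F(R)-F(Q^*)&=\sum_y\big[u_R^{1+\rho}-u_*^{1+\rho}-(1+\rho)u_*^\rho(u_R-u_*)\big]\\&\le\sum_y|u_R-u_*|^{1+\rho}=t^{1+\rho}\sum_y|u_R-u_{\widetilde R}|^{1+\rho}\le2t^{1+\rho}.\end{aligned}$$
Finally, $F(Q^*)\ge q^{-\rho}$ by (1). $\Box$

In this subsection set
$$T=\lfloor n^{1/10}\rfloor,\qquad\theta=\frac1{q\sqrt n},\qquad\chi_k=\chi^2(Q_{k+1}\|Q_k'),$$
and note that $\mu\le1/5$. Lemma 2 gives $\mathbb E\chi_k\le6q/n$. So, with probability at least $1-n^{-1/10}$,
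$$\sum_{k<T}\chi_k\le6qn^{-4/5}\le\frac1T,\qquad\sum_{k<T}\sqrt{\chi_k/\theta}\le\sqrt{6q^2n^{-1/5}}<\frac14, \tag{13}$$
where the second bound follows from the first by Cauchy–Schwarz. We work on this event. If $k<T$ and $Q_k'(x)\ge\theta$, then $|Q_{k+1}(x)/Q_k'(x)-1|\le\sqrt{\chi_k/\theta}$, and so
$$\log\frac{Q_k'(x)}{Q_{k+1}(x)}\le2\sqrt{\chi_k/\theta}. \tag{14}$$

Let $\mathcal L_0=\mathcal X$ and $\mathcal L_{k+1}=\{x\in\mathcal L_k:Q_k'(x)\ge\theta\}$. By (14), $Q_k$ is positive on $\mathcal L_k$. Let $\mu_k=1-Q^*(\mathcal L_k)$, and let $R_k$ be $Q^*$ conditioned on $\mathcal L_k$ when $\mu_k<1$.

We use Arimoto's potential, with the contribution of each discarded letter frozen:
$$\Psi_k=\sum_{x\in\mathcal L_k}Q^*(x)\log\frac1{Q_k(x)}+\mu_k\log\frac1\theta-I_\rho(Q_k).$$
The vector equal to $Q_k$ on $\mathcal L_k$ and to $1/q$ elsewhere has total mass at most $2$. The log-sum inequality and $I_\rho(Q_k)\le I_\rho(Q^*)\le H(Q^*)$ therefore give
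$$\Psi_k\ge\tfrac12\mu_k\log n-\log2,\qquad\text{while}\quad\Psi_0\le\log q. \tag{15}$$

A letter discarded at step $k$ has $\log(1/\theta)<\log(1/Q_k'(x))$, and the retained letters satisfy (14). Hence, if $\mu_k<1$,
$$\begin{aligned}\Psi_{k+1}-\Psi_k&\le(1-\mu_k)\sum_xR_k(x)\log\frac{Q_k(x)}{Q_k'(x)}+I_\rho(Q_k)-I_\rho(Q_{k+1})+2\sqrt{\chi_k/\theta}\\&\le-\frac{1-\mu_k}{1+\rho}\big[I_\rho(R_k)-I_\rho(Q_k)\big]+\chi_k+2\sqrt{\chi_k/\theta}.\end{aligned} \tag{16}$$
The second line uses (3) and both inequalities in (2). By (13), the error terms in (16) sum to at most $1$.

Fix $1\le k\le T$ and put $g=3\log(6q)/k$. Suppose that $\Delta(Q_j)>\ell(\mu)+\rho g$ for every $j<k$. We claim that
$$\Psi_j\le\log q+1-\tfrac25jg\quad\text{and}\quad\mu_j\le\mu\qquad(0\le j\le k).$$
This holds for $j=0$. If it holds up to some $j<k$, Lemma 5 gives $I_\rho(R_i)-I_\rho(Q_i)>g$ for all $i\le j$. Summing (16) gives the first assertion for $j+1$. Then (15) and $2e<6$ give the second.

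At $j=k$, the claim and (15) yield $1.2\log(6q)\le\log(2eq)$, which is false. So $\Delta(Q_j)\le\ell(\mu)+\rho g$ for some $j<k$. By (2) and (13), $I_\rho(Q_k)\ge I_\rho(Q_j)-1/k$. This proves (5). $\Box$

### C. Proof of Theorem 3

We use four letters $1,2,3,\star$, together with $q-4$ further copies of letter $1$. The rule sees only scores, so the copies can be merged. This leaves a four-letter process whose initial masses are all at least $1/q$.

Let $\lambda=c_0/\log n$ and $\gamma=c_1\lambda^\rho$, where $c_0,c_1\in(0,1]$ will be chosen below. The symbols $c,C$ denote positive constants that depend only on $q$ and $\rho$, and not on $c_0,c_1$. Throughout, $n$ is sufficiently large. The channel is given by
$$a_1=(1,0,0),\quad a_2=(0,1,0),\quad a_3=(\nu,1-\nu,\lambda),\quad a_\star=\Big(\frac{1-\gamma}2,\frac{1-\gamma}2,\omega\Big).$$
Here $\nu<1/2$ and $\omega$ make these unit vectors in $\ell_{1+\rho}$. Thus $\nu\sim\lambda^{1+\rho}/(1+\rho)$ and $\omega\ge\omega_0:=1-2^{-\rho}$.

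With $p=Q(\star)$ we have $u_Q(1)+u_Q(2)=1-\gamma p$ and $u_Q(3)=\lambda Q(3)+\omega p$. By convexity,
$$F(Q)\ge2^{-\rho}(1-\gamma p)^{1+\rho}+(\lambda Q(3)+\omega p)^{1+\rho}, \tag{17}$$
with equality if $Q(1)=Q(2)$ and $Q(3)=0$. Using $1-2\gamma p\le(1-\gamma p)^{1+\rho}\le1-\gamma p$ and minimizing over $p$, we get
$$c\gamma^{1+1/\rho}\le E_0(\rho,Q^*)-\rho\log2\le C\gamma^{1+1/\rho}\le C\nu. \tag{18}$$
It therefore suffices to show that $F(Q_k)\ge2^{-\rho}$ for all $k$, with probability tending to one.

Let $T=\lfloor1/\nu\rfloor=O(\log^2n)$ and $h_k=u_{Q_k}(3)^\rho\le1$. Let $\tau$ be the first $k$ with $\sum_{j<k}h_j\ge1/\lambda$, or $T$ if that comes earlier. Let $\mathcal G$ be the event that
$$|Q_{k+1}(x)-Q_k'(x)|\le n^{-1/4}\qquad\text{for all }x\text{ and }k<T.$$
Lemma 2 and Chebyshev's inequality give $\Pr(\mathcal G)\ge1-6T/\sqrt n$. We first make three estimates on $\mathcal G$, writing $G$ for $G_{Q_k}$.

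*1) Letters 1 and 2 remain common.* By (2) with $U=Q'$ and (18), $Z(Q)\le2e^{C\nu}$ for every $Q$. Since $u_Q(1)u_Q(2)\le1/4$,
$$Q_k'(1)Q_k'(2)=\frac{Q_k(1)Q_k(2)}{u_{Q_k}(1)u_{Q_k}(2)Z(Q_k)^2}\ge e^{-C\nu}Q_k(1)Q_k(2).$$
Sampling changes this product by at most $2n^{-1/4}$ per step. Hence $Q_k(1),Q_k(2)\ge c$ for $k\le T$.

*2) Letter 3 remains common until $\tau$.* We have
$$G(3)=\nu G(1)+(1-\nu)G(2)+\lambda h_k, \tag{19}$$
and $G(2)\ge c$. An Arimoto step therefore multiplies $Q_k(3)/Q_k(2)$ by at least $e^{-C(\nu+\lambda h_k)}$. Sampling changes this ratio by at most $Cn^{-1/4}$.

Since $\sum_{k<\tau}(\nu+\lambda h_k)\le3$, there is $c_2=c_2(q,\rho)\in(0,1]$ such that $Q_k(3)\ge c_2$ for $k\le\tau$. Choose $c_1=\omega_0c_2^\rho/2$. As $h_k\ge(c_2\lambda)^\rho$ for $k\le\tau$,
$$\gamma\le\omega_0h_k/2\quad(k\le\tau),\qquad\sum_{k<\tau}h_k\ge\min\{1/\lambda,\,T(c_2\lambda)^\rho\}\ge c/\lambda. \tag{20}$$
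In particular, (17) gives $F(Q_k)\ge2^{-\rho}+(\omega_0h_k-2\gamma)Q_k(\star)\ge2^{-\rho}$ for $k\le\tau$.

*3) The growth factors of $\star$ have a small product.* For $k<\tau$, (20) gives
$$G(\star)=(1-\gamma)\frac{G(1)+G(2)}2+\omega h_k\ge\sqrt{G(1)G(2)}\,\Big(1+\frac{\omega_0h_k}2\Big).$$
The factor $f_k=G(\star)^{-1/\rho}/Z(Q_k)$ thus satisfies
$$f_k\le e^{-ch_k}\sqrt{\frac{Q_k'(1)Q_k'(2)}{Q_k(1)Q_k(2)}}.$$
The square roots telescope, up to a factor $1+Cn^{-1/4}$ per step. Hence $\prod_{k<\tau}f_k\le Ce^{-c/\lambda}$.

We also need the factors $1+5b_k$ of Lemma 2. For $k<\tau$, (19) shows that $G(3)/G(i)\ge1+\lambda h_k\ge1+c\nu$ for $i=1$ or $i=2$. So $\sqrt{Q_k'(x)/Q_k(x)}$ differs from $1$ by at least $c\nu$ for some $x\in\{1,2,3\}$. That letter has mass at least $c$, and therefore
$$1-\sum_x\sqrt{Q_k(x)Q_k'(x)}=\tfrac12\sum_x\Big(\sqrt{Q_k'(x)}-\sqrt{Q_k(x)}\Big)^2\ge c\nu^2.$$
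Thus $b_k\le e^{-cn\nu^2}$ and $\prod_{k<\tau}(1+5b_k)\le2$ on $\mathcal G$.

Without any conditioning on $\mathcal G$, Lemma 2 shows that
$$M_k=\frac{Q_k(\star)}{\prod_{j<k}(1+5b_j)f_j}$$
is a nonnegative supermartingale. On $\mathcal G\cap\{Q_\tau(\star)>0\}$ we have $M_\tau\ge e^{c/\lambda}/(Cn)$. This event has probability at most $Cn^{1-c/c_0}$, which tends to zero if $c_0$ is small enough. Once $\star$ is absent, (17) gives $F(Q_k)\ge2^{-\rho}$ forever. $\Box$

## IV. Discussion

Theorem 1 shows that larger codebooks, other index penalties and adaptive selection pressure cannot remove the exponential cost. The familiar remedy of mutation [7] does remove it.

**Proposition 1 (Selection with a floor).** *In the setting of Theorem 2, let $U_k$ be the type of the favorite word, and change the update to $Q_{k+1}(x)=(1-\eta)U_k(x)+\eta/q$, with $\eta=q/\sqrt n$. With probability at least $1-n^{-1/10}$,*
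$$\Delta(Q_k)\le\frac{4\rho\log(6q)}k\qquad\text{for all }1\le k\le n^{1/10}.$$

*Proof:* Repeat the proof of Theorem 2 with $\chi_k=\chi^2(U_k\|Q_k')$, so that (13) is unchanged. Now $Q_k(x)\ge n^{-1/2}$, $G\le1$ and $Z\le q$. Hence $Q_k'(x)\ge\theta$ always, no letter is discarded, and $R_k=Q^*$.

The right side of (14) gains a term $2\eta$. Also
$$\chi^2(Q_{k+1}\|Q_k')\le2\chi_k+\frac{2\eta^2}{q\theta}=2\chi_k+\frac{2q^2}{\sqrt n}.$$
Since $q\le n^{1/10}/10$, these divergences still sum to at most $1/T$, and the errors in (16) still sum to at most $1$. The conclusion follows with $\ell(\mu)$ replaced by zero. $\Box$

With the floor, a block length polynomial in $q$ and $1/\epsilon$ suffices on every channel.

The lower bounds concern the worst case. The hard channel depends on $\epsilon$ in Theorem 1 and on $n$ in Theorem 3, so both are consistent with the limit theorem of [2] for a fixed channel. Theorem 1 does not cover pooling of several words, or ranking by another criterion, such as the exact error probability or the decoding test of [4]. Neither lower bound covers the capacity case $\rho=0$.

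Two quantitative questions remain. The constant in the exponent of $q^{\Theta(\rho/\epsilon)}$ is not determined. We also do not know whether, on a fixed small alphabet, some other monotone rule can beat the order $(\log n)^{-1-\rho}$.

## Appendix

### Proof of Lemma 1

Jensen's inequality gives $Z(Q)=\sum_xQ(x)G_Q(x)^{-1/\rho}\ge F(Q)^{-1/\rho}$, which is the left side of (2).

For each $y$ with $u_Q(y)>0$, the ratio $u_U(y)/u_Q(y)$ is the mean of $U(x)/Q(x)$ under the weights $Q(x)a_x(y)/u_Q(y)$. Two more applications of Jensen's inequality give
$$\begin{aligned}F(U)&\le\sum_xU(x)^{1+\rho}Q(x)^{-\rho}G_Q(x)=Z(Q)^{-\rho}\sum_xU(x)\Big(\frac{U(x)}{Q'(x)}\Big)^\rho\\&\le Z(Q)^{-\rho}\big(1+\chi^2(U\|Q')\big)^\rho .\end{aligned}$$
This implies the right side of (2).

The left side of (3) equals $\log Z(Q)+\rho^{-1}\sum_xR(x)\log G_Q(x)$. By the inequalities of Jensen and Hölder,
$$\sum_xR(x)\log G_Q(x)\le\log\sum_yu_Ru_Q^\rho\le\frac{\log F(R)+\rho\log F(Q)}{1+\rho},$$
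and (3) follows. $\Box$

### Proof of Lemma 2

On the support of $Q^n$, let $r(\mathbf x)=\prod_tQ'(x_t)/Q(x_t)$. The score equals $\rho\log r(\mathbf x)$ plus a constant, so $N$ minimizes $m/r(\mathbf X_m)$. The minimum exists because $r$ is bounded. The variable $W=r(\mathbf X_1)$ satisfies $\mathbb EW=1$ and $\mathbb E\sqrt W=b$.

Fix $m$ and $\mathbf x$, and put $t=m/r(\mathbf x)$. Then
$$\Pr\{N=m,\ \mathbf X_m=\mathbf x\}\le Q^n(\mathbf x)\prod_{j\ne m}\big(1-\Pr\{tW>j\}\big)\le Q^n(\mathbf x)\,e^{-\mathbb E(tW-2)^+},$$
since at least $(tW-2)^+$ positive integers other than $m$ lie below $tW$. From $(y-2)^+\ge y-\sqrt{2y}$ and $\sqrt{2t}\le1+t/2$ we obtain
$$\mathbb E(tW-2)^+\ge(1-b/2)t-b .$$
Summing over $m\ge1$ and bounding the sum by an integral,
$$\Pr\{\mathbf X_N=\mathbf x\}\le Q^n(\mathbf x)\,r(\mathbf x)\,\frac{e^b}{1-b/2}.$$
The last factor is convex in $b$, and equals $1$ at $b=0$ and $2e<6$ at $b=1$. It is therefore at most $1+5b$. $\Box$
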